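# When epistemic and strong independence coincide: finite spaces and p-boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two imprecise marginals can be joined independently in several ways. The strong product applies the product copula, while the independent natural extension is the least committal model of epistemic independence. We prove that they coincide exactly when one of the marginal credal sets is a simplex and one of them contains every probability in its affine hull. The result covers all marginals on finite spaces. It also covers countably additive models on compact metrizable spaces when one marginal is a p-box or a polytope. For two p-boxes with right-continuous bounds, we further determine when the independent natural extension is generated by some set of copulas.

## 1. Introduction

For precise probabilities, independence is the product copula. In their study of Sklar's theorem under imprecision, Montes, Miranda, Pelessoni and Vicig [11, Section 3.3] found that part of this survives. On finite spaces, all factorising products of two p-boxes induce the same bivariate p-box, the one given by the product copula. These products can nevertheless differ as joint models. They fill the interval between the independent natural extension and the strong product [10], and Walley showed that the two ends need not be equal [17, Section 9.3.4].

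This leaves two questions. The first is *for which marginals the two ends coincide*, so that the product copula determines the whole joint model. Equality is known when one marginal is linear or vacuous [9]; see [6, 7, 10] for further comparisons. We know of no earlier necessary and sufficient condition for general marginals.

The second is *when other copulas can generate the independent natural extension*. The argument in [11, Remark 2] shows that no single set of copulas does so for all marginals. It does not decide the matter for a given pair. The later work of Omladič and Stopar on the imprecise Sklar theorem [14, 15] concerns bounds on distribution functions, and such bounds cannot distinguish these products.

We answer the first question in Section 3. Call a credal set *flat* when it contains every probability in its affine hull. Then the two products coincide if and only if one marginal credal set is flat and one, possibly the same, is a simplex. For $n$ variables, at most one marginal may fail to be flat and at most one may fail to be a simplex.

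We work with countably additive models on compact metrizable spaces, which is no restriction in the finite setting of [11]. Sufficiency needs no further assumption. For necessity we assume, of each pair of marginals, that both are finite-dimensional or that one is a p-box or a polytope. General finite-dimensional marginals are handled with a theorem of Aubrun, Lami, Palazuelos and Plávala [3], and the other cases by a direct argument.

In Section 4 we answer the second question for every pair of p-boxes with right-continuous bounds, discrete or not. Section 5 lists what remains open.

## 2. Preliminary concepts

### 2.1. Coherent lower previsions

Let $\mathcal X$ be a compact metrizable space. A *gamble* is a bounded Borel function, and $\mu(f)$ denotes the integral of $f$ with respect to $\mu$. A *credal set* $K$ is a non-empty, convex, weakly closed set of Borel probability measures. On a finite space, credal sets correspond one-to-one to coherent lower previsions, through $\underline P(f)=\min_{\mu\in K}\mu(f)$ [17].

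Put $K^+=\{t\mu:t\ge0,\ \mu\in K\}$. A gamble $f$ is *acceptable* for $K$ when $\mu(f)\geq0$ for all $\mu\in K$. By the separation theorem, a signed measure belongs to $K^+$ as soon as it is non-negative on the continuous acceptable gambles.

**Definition 1.** A credal set $K$ is:

- *flat* when every probability measure that is an affine combination of elements of $K$ belongs to $K$; equivalently, every non-negative measure in $K^+-K^+$ belongs to $K^+$;
- a *simplex* when, for all $w_1,\dots,w_4\in K^+$ with $w_1+w_3=w_2+w_4$, there are $z_1,\dots,z_4\in K^+$ with $w_i=z_{i-1}+z_i$ for all $i$.

Indices of quadruples are read modulo 4. The second condition is the Riesz decomposition property, which characterises Choquet simplices [1, Section II.3]. In finite dimension it says that the extreme points are affinely independent. Linear and vacuous models satisfy both conditions.

### 2.2. P-boxes and copulas

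Let $\mathcal X\subseteq\mathbb R$ be compact. This includes the extended real line, after an increasing change of scale. A *p-box* is a pair $\underline F\le\overline F$ of right-continuous distribution functions of probability measures on $\mathcal X$, regarded as functions on $\mathbb R$. Its credal set is
$$K=\{\mu\text{ on }\mathcal X:\ \underline F\le F_\mu\le\overline F\}.$$

Write $A_x$ for the indicator of $(-\infty,x]$. A non-negative measure on $\mathcal X$ belongs to $K^+$ if and only if it is non-negative on the *bound gambles* $A_x-\underline F(x)$ and $\overline F(x)-A_x$.

For $u\in(0,1]$ let
$$l(u)=\min\{x:\overline F(x)\ge u\},\qquad r(u)=\min\{x:\underline F(x)\ge u\}.$$
If $U$ is uniform and $X\in\mathcal X$ satisfies $l(U)\le X\le r(U)$, then the law of $X$ belongs to $K$. We shall describe elements of $K$ by saying where each *level* $u$ is sent.

**Definition 2.** A *mark* of a p-box is a value taken by $\underline F$ or $\overline F$. The p-box is:

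- *tiled* when no interval $(\underline F(x),\overline F(x))$ contains a mark;
- a *histogram* when no interval $(\underline F(x-),\overline F(x))$ contains a mark;
- *elementary* when all the non-degenerate intervals $[\underline F(x),\overline F(x)]$, if any, are equal.

Histograms and elementary p-boxes are tiled. The region between the bounds of a tiled p-box is a chain of rectangles, and an elementary p-box has at most one rectangle. A histogram fixes the probabilities of disjoint classes and says nothing about the distribution within a class.

Given a copula $C$ and distribution functions $F,G$, we denote by $C(F,G)$ the probability measure with distribution function $C(F(x),G(y))$ [13].

### 2.3. Independent products

Let $K$ and $L$ be credal sets on $\mathcal X$ and $\mathcal Y$. We use $f$ for gambles on $\mathcal X$ and $g$ for gambles on $\mathcal Y$. Given a signed measure $P$ on $\mathcal X\times\mathcal Y$, define signed measures $P[g]$ on $\mathcal X$ and $P[f]$ on $\mathcal Y$ by
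$$P[g]\,(f)=P[f]\,(g)=P(fg).$$

**Definition 3.** We consider three sets of probability measures on $\mathcal X\times\mathcal Y$.

- The *strong product* $\mathcal S(K,L)$ is the closed convex hull of $\{\mu\times\nu:\mu\in K,\nu\in L\}$.
- The *Kuznetsov product* $\mathcal Z(K,L)$ consists of those $P$ with $P(fg)\ge0$ for all acceptable $f$ and $g$.
- The *independent natural extension* $\mathcal E(K,L)$ consists of those $P$ with $P[g]\in K^+$ for all $g\ge0$ and $P[f]\in L^+$ for all $f\geq0$.

Thus $P\in\mathcal E$ when conditioning on either variable leaves the law of the other in its credal set. On finite spaces, $\mathcal S$ and $\mathcal E$ are the credal sets of $\underline P_X\boxtimes\underline P_Y$ and $\underline P_X\otimes\underline P_Y$ in [11]. On infinite spaces, $\mathcal E$ is a countably additive counterpart of the model in [8].

Applying the separation theorem in each variable in turn shows that continuous gambles suffice in these definitions. Hence all three sets are credal sets, and
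$$\mathcal S(K,L)\subseteq\mathcal Z(K,L)\subseteq\mathcal E(K,L).\tag{1}$$
If $P\in\mathcal E$ and $f$ is acceptable, then $P[f]$ is a non-negative measure. Therefore
$$P\in\mathcal E,\quad f\text{ acceptable},\quad P(f)=0\quad\Longrightarrow\quad P[f]=0.\tag{2}$$

Let us justify the name of $\mathcal Z$. Suppose the expectations of $f$ over $K$ lie in $[\alpha,\beta]$, with $\alpha<\beta$. Then $f=\alpha f_0+\beta f_1$, where $f_1=(f-\alpha)/(\beta-\alpha)$ and $f_0=1-f_1$ are acceptable. Decompose $g$ in the same way, with an interval $[\gamma,\delta]$. For $P\in\mathcal Z$ we obtain
$$P(fg)\in\operatorname{conv}\{\alpha\gamma,\alpha\delta,\beta\gamma,\beta\delta\}.\tag{3}$$
It follows that $\mathcal Z$ is the largest joint credal set with the Kuznetsov property [7, 9].

Finally, every element of the closed convex hull of a compact set of probability measures is a mixture of members of that set. The mixture formula holds for all gambles, by a monotone class argument. In particular, the elements of $\mathcal S$ have the form $\int\mu\times\nu\,d\lambda$, with $\lambda$ a probability measure on $K\times L$.

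## 3. Coincidence of the independent products

We examine the two inclusions in (1) separately. The first belongs to the theory of tensor products of convex sets, where $\mathcal S$ and $\mathcal Z$ are the minimal and the maximal product. We shall use two results from that theory.

**Theorem 1** (Namioka and Phelps [12]). *Let $K,L$ be compact convex sets, one of them a Choquet simplex. Consider a bilinear form on pairs of continuous affine functions on $K$ and $L$ that is non-negative on pairs of non-negative functions and equals $1$ at $(1,1)$. Then it is a mixture of evaluations at points of $K\times L$.*

**Theorem 2** (Aubrun, Lami, Palazuelos and Plávala [3]). *Let $C_1,C_2$ be closed, pointed, generating convex cones in finite-dimensional real spaces, neither with a simplex as base. Then there is a tensor that is non-negative on all products of functionals from the dual cones, but is not a sum of products of elements of $C_1$ and $C_2$.*

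The second inclusion is of a different nature. It depends on the position of the credal sets among all probabilities, and not only on their shape.

### 3.1. The independent natural extension and the Kuznetsov product

**Proposition 1.** *For any credal sets, $\mathcal E(K,L)=\mathcal Z(K,L)$ if and only if $K$ or $L$ is flat.*

*Proof.* Suppose that $L$ is flat. Let $P\in\mathcal E$ and let $f$ be acceptable. The measure $P[f]$ is non-negative, and it equals $P[f^+]-P[f^-]\in L^+-L^+$. Hence $P[f]\in L^+$, and so $P\in\mathcal Z$. The case where $K$ is flat is symmetric.

Suppose now that neither set is flat. There is a probability measure $\pi=(1+t)\mu-t\mu'\notin K$ with $\mu,\mu'\in K$ and $t>0$. Let $\mu_0$ be the last point of $K$ on the segment from $\mu'$ to $\pi$. A small positive multiple $\sigma$ of $\mu'-\mu_0$ satisfies
$$\mu_0+\sigma\in K,\qquad \mu_0-\sigma\ge0,\qquad \mu_0-s\sigma\notin K\quad\text{for all }s>0.$$
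Choose $\nu_0$ and $\tau$ in the same way for $L$, and put
$$P=\mu_0\times\nu_0+\tfrac13\,(\sigma\times\nu_0+\mu_0\times\tau-\sigma\times\tau).$$
This signed measure has total mass one. For $g\ge0$ we have $|\tau(g)|\le\nu_0(g)$ and
$$P[g]=\big(\nu_0(g)+\tfrac13\tau(g)\big)\,\mu_0+\tfrac13\big(\nu_0(g)-\tau(g)\big)\,\sigma.$$
The second coefficient lies between zero and the first, so $P[g]\in K^+$. By symmetry, $P[f]\in L^+$ for $f\ge0$. In particular $P$ is non-negative, and $P\in\mathcal E$.

Since $\mu_0-\sigma/3\notin K$, some acceptable $f$ has $0\le\mu_0(f)<\sigma(f)/3$. Scale it so that $\sigma(f)=1$, and choose $g$ similarly. Then
$$P(fg)=\mu_0(f)\nu_0(g)+\tfrac13\big(\nu_0(g)+\mu_0(f)-1\big)<\tfrac19-\tfrac19=0,$$
whence $P\notin\mathcal Z$. ∎

### 3.2. The Kuznetsov product and the strong product

Theorem 2 does not reach p-boxes on the real line, whose credal sets are in general infinite-dimensional. Namioka and Phelps showed that a square detects every non-simplex, in any dimension [12]. We extend their test to the following more flexible configuration.

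**Definition 4.** A *quadrangle* in $K$ consists of measures $v_1,\dots,v_4\in K^+$ with $v_1+v_3=v_2+v_4$, together with acceptable gambles $f_1,f_2,f_3$, such that:

- (Q1) $v_i(f_i)=v_{i+1}(f_i)=0$ for $i=1,2,3$;
- (Q2) $v_1(f_2)>0$;
- (Q3) every $\mu\in K$ with $\mu(f_1)=\mu(f_3)=0$ also has $\mu(f_2)=0$.

The measure in the next lemma is an image of the Popescu–Rohrlich box [16]. The same tensor is used in [3].

**Lemma 1.** *Let $v_i\in K^+$ and $w_i\in L^+$ satisfy $v_1+v_3=v_2+v_4$ and $w_1+w_3=w_2+w_4$. Then*
$$\omega=v_1\times w_2+v_2\times(w_3-w_2)+v_3\times w_1\tag{4}$$
*belongs to $\mathcal Z(K,L)^+$.*

*Proof.* Let $f$ be acceptable and put $t_i=v_i(f)\ge0$. Since $t_1+t_3=t_2+t_4$,
$$\omega[f]=t_3w_1+(t_1-t_2)w_2+t_2w_3=t_4w_1+t_1w_3+(t_2-t_1)w_4.$$
One of these expressions has non-negative coefficients, so $\omega[f]\in L^+$. Thus $\omega(fg)\ge0$ for all acceptable $f,g$. Taking indicators shows that $\omega$ is a non-negative measure. ∎

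**Lemma 2.** *If $K$ has a quadrangle and $L$ is not a simplex, then $\mathcal Z(K,L)\ne\mathcal S(K,L)$.*

*Proof.* Take $w_1,\dots,w_4\in L^+$ violating the simplex condition. The quadruples $(z_i)$ in $L^+$ such that $w_i-z_{i-1}-z_i\in L^+$ for all $i$ form a compact set. Choose one of maximal total mass, and replace each $w_i$ by $w_i-z_{i-1}-z_i$. The new measures still satisfy $w_1+w_3=w_2+w_4$, and they are not all zero. By maximality,
$$z,\ \ w_i-z,\ \ w_{i+1}-z\in L^+\quad\Longrightarrow\quad z=0.\tag{5}$$
After rotating the indices we may assume that $w_2\ne0$.

Define $\omega$ by (4). By (Q1),
$$\omega[f_1]=v_3(f_1)\,w_1,\qquad \omega[f_2]=v_1(f_2)\,w_2,\qquad \omega[f_3]=v_1(f_3)\,w_3.$$
By (Q2), $\omega[f_2]\neq0$.

Suppose that $\mathcal Z=\mathcal S$. By Lemma 1, $\omega=\int\mu\times\nu\,d\lambda$ for a finite measure $\lambda$ on $K\times L$. Hence $\omega[f_i]=\int\mu(f_i)\,\nu\,d\lambda$. For $i=1,2$ consider
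$$z=\int\min\{\mu(f_i),\mu(f_{i+1})\}\,\nu\,d\lambda.$$
The measures $z$, $\omega[f_i]-z$ and $\omega[f_{i+1}]-z$ belong to $L^+$. A small positive multiple of $z$ therefore satisfies the premise of (5), and so $z=0$.

Consequently, for $\lambda$-almost every $(\mu,\nu)$, either $\mu(f_2)=0$ or $\mu(f_1)=\mu(f_3)=0$. By (Q3), $\mu(f_2)=0$ in both cases. This gives $\omega[f_2]=0$, a contradiction. ∎

**Lemma 3.** *If $K$ is a polytope but not a simplex, then it has a quadrangle.*

*Proof.* We first reduce to dimension three, following an idea of [2]. Call a cone $C'$ a *retract* of $C$ when there are positive linear maps $\iota:C'\to C$ and $\pi:C\to C'$ with $\pi\iota=\mathrm{id}$. This relation is transitive and passes to dual cones.

A facet $C\cap\{\varphi=0\}$ of a polyhedral cone, where $\varphi\ge0$ on $C$, is a retract. Indeed, take $\pi(x)=x+\varphi(x)(tp-q)$, with $\varphi(q)=1$, $p$ in the relative interior of the facet, and $t$ large.

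A polytope of dimension at least three that is both simple and simplicial is a simplex. So if a polyhedral cone of dimension at least four is not simplicial, then it or its dual has a non-simplicial facet. By induction, $K^+$ has as a retract a cone $C'$ over a polygon with at least four vertices.

Take generators $v_1',\dots,v_4'$ of four consecutive extreme rays of $C'$, scaled so that $v_1'+v_3'=v_2'+v_4'$. For $i=1,2,3$, let $\varphi_i\geq 0$ define the facet spanned by $v_i'$ and $v'_{i+1}$. Put $v_i=\iota v_i'$, and let $f_i$ be a gamble representing $\varphi_i\circ\pi$ on the finite-dimensional span of $K$. Conditions (Q1) and (Q2) are clear. Condition (Q3) holds because the first and third facets meet only at zero. ∎

### 3.3. Marginal p-boxes

**Proposition 2.** *The credal set of a p-box is flat if and only if the p-box is a histogram.*

*Proof.* Consider a histogram, and let $\pi$ be a probability measure in the affine hull of $K$. Wherever the bounds agree, $F_\pi$ agrees with them. Let then $a=\underline F(x)<\overline F(x)=b$. Choose $u\in(a,b)$ and put $s=l(u)$, $t=r(u)$, so that $s\le x<t$.

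No mark lies in $(a,b)$. Hence $\overline F(s-)\le a$ and $\underline F(t)\ge b$. Since $a$ is a mark and $\overline F(s)>a$, the histogram condition gives $\underline F(s-)\ge a$. Since $b$ is a mark and $\underline F(t-)<b$, it gives $\overline F(t)\le b$. Thus $F_\mu(s-)=a$ and $F_\mu(t)=b$ for all $\mu\in K$, and so also for $\pi$. By monotonicity, $a\le F_\pi(x)\le b$. We conclude that $\pi\in K$.

Conversely, let a mark $m$ lie in $(\underline F(z-),\overline F(z))$. We may take $z\in\mathcal X$, replacing it by the largest point of $\mathcal X$ not exceeding it. Every level in this interval can be sent to $z$. Choose $\eta>0$ such that the interval contains $(m-\eta,m+\eta]$. There are two cases.

- *$m=\underline F(x)$, so that $x\ge z$.* Let $\mu$ send $(m-\eta,m]$ to $z$, and let $\mu'$ send $(m-\eta,m+\eta]$ to $z$. Both send every other level $u$ to $r(u)$. Then $F_\mu(x)=m$ and $F_{\mu'}(x)=m+\eta$.
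- *$m=\overline F(x)$, so that $x<z$.* Let $\mu$ send $(m,m+\eta]$ to $z$, and let $\mu'$ send $(m-\eta,m+\eta]$ to $z$. Both send every other level $u$ to $l(u)$. Then $F_\mu(x)=m$ and $F_{\mu'}(x)=m-\eta$.

In both cases $\mu'\le2\mu$, and the probability measure $2\mu-\mu'$ violates a bound at $x$. Hence $K$ is not flat. ∎

**Proposition 3.** *The credal set of an elementary p-box is a simplex. The credal set of any other p-box has a quadrangle.*

*Proof.* *Elementary case.* A precise p-box is trivially a simplex. Otherwise, let $[a,b]$ be the only non-degenerate interval, take $u\in(a,b)$, and put $s=l(u)$, $t=r(u)$. The bounds differ exactly on $[s,t)$. Taking $(F_\mu-a)/(b-a)$ on $[s,t)$ gives an affine bijection between $K$ and the set of all probability measures on $\mathcal X\cap[s,t]$, which is a simplex.

*Tiled, non-elementary case.* There are $x<x'$ whose intervals $[a,b]$ and $[a',b']$ are non-degenerate and distinct. Since the p-box is tiled, $b\le a'$. Put
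$$f_1=\frac{A_x-a}{b-a},\qquad f_2=\frac{A_{x'}-a'}{b'-a'},\qquad f_3=1-f_1,\qquad f_4=1-f_2.\tag{6}$$
These are positive multiples of bound gambles.

Apply one of $l,r$ to the levels in $(0,b]$, and one of $l,r$ to the levels in $(b,1]$. This gives four elements $v_1,\dots,v_4$ of $K$, under which $(f_1,f_2)$ has expectation $(0,1)$, $(0,0)$, $(1,0)$ and $(1,1)$, respectively. By construction $v_1+v_3=v_2+v_4$. Conditions (Q1) and (Q2) are immediate, and (Q3) holds vacuously because $f_1+f_3=1$.

*Non-tiled case.* Some mark lies strictly inside an interval $[\underline F(x'),\overline F(x')]$. We may assume that it is a value of $\overline F$. Otherwise, move the two points involved slightly to the right, to continuity points of both bounds, and pass from $X$ to $-X$. So we have $x<x'$, which can be taken in $\mathcal X$, with
$$a':=\underline F(x')\ <\ b:=\overline F(x)\ <\ b':=\overline F(x').$$

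Put $\eta=b-a'$ and $\eta'=b'-b$. Let $\rho$ be the image under $l$ of Lebesgue measure on $(0,1]\setminus(a',b']$. Let $\zeta$ be the law of $r(U)$ given $U\in(a',b]$; it is concentrated on $(x',r(b)]$.

A level $u\in(a',b]$ may be sent to $x$, to $x'$ or to $r(u)$. A level in $(b,b']$ may be sent to $x'$ or to a point drawn from $\zeta$. Hence the following measures belong to $K$:

| measure | $F(x)$ | $F(x')$ |
|---|---|---|
| $p_1=\rho+(\eta+\eta')\zeta$ | $a'$ | $a'$ |
| $p_2=\rho+\eta\delta_x+\eta'\zeta$ | $b$ | $b$ |
| $p_3=\rho+\eta\delta_x+\eta'\delta_{x'}$ | $b$ | $b'$ |
| $p_4=\rho+(\eta+\eta')\delta_{x'}$ | $a'$ | $b'$ |

Define
$$\begin{gathered}v_1=\eta'p_1,\quad v_2=(\eta+\eta')p_2,\quad v_3=(\eta+\eta')p_3,\quad v_4=\eta'p_4,\\ f_1=A_{x'}-A_x,\qquad f_2=b-A_x,\qquad f_3=b'-A_{x'}.\end{gathered}\tag{7}$$
Both $v_3-v_2$ and $v_4-v_1$ equal $\eta'(\eta+\eta')(\delta_{x'}-\zeta)$, so $v_1+v_3=v_2+v_4$. Conditions (Q1) and (Q2) can be read from the table. Finally, $\mu(f_1+f_3)=b'-F_\mu(x)\ge\eta'>0$ on $K$, which gives (Q3). ∎

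### 3.4. The characterisation

We say that a pair of credal sets satisfies condition **(A)** when both are finite-dimensional, or at least one is a polytope or the credal set of a p-box. Every pair on finite spaces satisfies (A).

**Proposition 4.** *If $K$ or $L$ is a simplex, then $\mathcal Z(K,L)=\mathcal S(K,L)$. Under (A), the converse holds.*

*Proof.* The functions $\mu\mapsto\mu(f)$, with $f$ continuous, are uniformly dense among the continuous affine functions on $K$, and similarly for $L$. For $P\in\mathcal Z$, Eq. (3) gives
$$|P(fg)|\le\max_{\mu\in K}|\mu(f)|\,\max_{\nu\in L}|\nu(g)|.$$
So $P$ induces a bilinear form as in Theorem 1. If one of the sets is a simplex, $P$ agrees with some $\int\mu\times\nu\,d\lambda$ on all products of continuous gambles, and therefore equals it.

Suppose that neither set is a simplex. If one is a polytope or a p-box, it has a quadrangle by Lemma 3 or Proposition 3, and Lemma 2 applies. If both are finite-dimensional, apply Theorem 2 to $K^+$ and $L^+$ in their linear spans. The resulting tensor is a non-zero signed measure that is non-negative on products of acceptable gambles. After normalisation it belongs to $\mathcal Z$. It does not belong to $\mathcal S$, because in finite dimension the convex hull of the product measures is already closed. ∎

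By Lemma 2 and Proposition 4, a set with a quadrangle is never a simplex. So the credal set of a p-box is a simplex exactly when the p-box is elementary. Combining Eq. (1) with Propositions 1–4, we reach our first main result.

**Theorem 3 (Coincidence theorem).** *Let $K,L$ be credal sets on compact metrizable spaces.*

*(a) If one of them is flat and one of them, possibly the same, is a simplex, then $\mathcal E(K,L)=\mathcal S(K,L)$.*

*(b) Under (A), and in particular on finite spaces, this condition is also necessary.*

*(c) For two p-boxes, equality holds if and only if one of them is a histogram and one of them is elementary.*

On finite spaces the factorising products are those lying between the two models [10]. The condition in (a) therefore also characterises the marginals that have a *unique* factorising product.

**Example 1.** The two properties may be supplied by different marginals. An $\varepsilon$-contamination model $\{(1-\varepsilon)\mu_0+\varepsilon\mu:\mu\text{ arbitrary}\}$ is a simplex. A non-empty set defined by exact values of some continuous moments is flat. Epistemic and strong independence thus give the same joint model for every such pair, although in general neither marginal is linear or vacuous. ♦

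**Corollary 1.** *A credal set $K$ satisfies $\mathcal E(K,L)=\mathcal S(K,L)$ for every $L$ if and only if it is a flat simplex. On a finite space, this means that each extreme point of $K$ gives positive mass to an outcome that is null for all the other extreme points.*

*Proof.* Sufficiency in the first claim is Theorem 3(a). For necessity, apply Theorem 3(b) with $L$ a non-tiled p-box, which is neither flat nor a simplex.

If such outcomes exist, the coefficients of an affine combination of extreme points can be read from its masses at them. Hence $K$ is a flat simplex. Conversely, suppose that a vertex $p$ of a simplex has no such outcome, and let $q$ be the average of the other vertices. For small $t>0$, $(1+t)q-tp$ is a probability measure outside $K$, so $K$ is not flat. ∎

### 3.5. More than two variables

Given credal sets $K_1,\dots,K_n$, let $\mathcal S_n$ be the closed convex hull of the product measures. Let $\mathcal E_n$ consist of those $P$ such that $P[g]\in K_i^+$ for every $i$ and every non-negative gamble $g$ of the variables other than the $i$-th. On finite spaces this is the credal set of the independent natural extension of [9].

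**Theorem 4.** *If at most one $K_i$ is not flat and at most one $K_i$ is not a simplex, then $\mathcal E_n=\mathcal S_n$. The converse holds when every pair of marginals satisfies (A).*

*Proof.* Let $\mathcal Z_n$ be the set of probability measures with $P(f_1\cdots f_n)\ge0$ for all acceptable $f_1,\dots,f_n$.

First label the marginals so that $K_2,\dots,K_n$ are flat, and take $P\in\mathcal E_n$. We claim that $P(f_1\cdots f_n)\geq0$ when $f_1,\dots,f_k$ are acceptable and the remaining factors are non-negative. For $k=1$ this follows from the definition. If it holds for $k$, then for such factors the measure $P[\prod_{i\ne k+1}f_i]$ is non-negative. It also lies in $K_{k+1}^+-K_{k+1}^+$, and hence in $K_{k+1}^+$ by flatness. This is the claim for $k+1$. Thus $\mathcal E_n\subseteq\mathcal Z_n$.

Now relabel so that $K_2,\dots,K_n$ are simplices. We show by induction that $\mathcal Z_n=\mathcal S_n$, the case $n=1$ being trivial. If $P\in\mathcal Z_n$ and $g$ is acceptable for $K_n$, then $P[g]\in\mathcal Z_{n-1}^+=\mathcal S_{n-1}^+$. By Proposition 4,
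$$P\in\mathcal Z(\mathcal S_{n-1},K_n)=\mathcal S(\mathcal S_{n-1},K_n)=\mathcal S_n.$$
Since $\mathcal S_n$ is contained in both $\mathcal Z_n$ and $\mathcal E_n$, sufficiency follows.

If the condition fails, Theorem 3 gives two indices, say 1 and 2, and some $P\in\mathcal E(K_1,K_2)\setminus\mathcal S(K_1,K_2)$. For any $\mu_i\in K_i$, the measure $P\times\mu_3\times\dots\times\mu_n$ lies in $\mathcal E_n\setminus\mathcal S_n$. ∎

For identical marginals, the two models either agree exactly or become as different as possible.

**Corollary 2.** *Let all marginals equal $K$, where $K$ is finite-dimensional or the credal set of a p-box. If $K$ is a flat simplex, then $\mathcal E_n=\mathcal S_n$ for all $n$. Otherwise there are $c>0$ and events $D_n$, $n\ge2$, with*
$$\sup_{P\in\mathcal S_n}P(D_n)\le e^{-cn},\qquad \sup_{P\in\mathcal E_n}P(D_n)\ge1-e^{-cn}.$$

*Proof.* The first case follows from Theorem 4. In the second, take $P\in\mathcal E_2\setminus\mathcal S_2$. By separation there are $\delta>0$ and a continuous $h$ with $|h|\le1$, $P(h)\ge\delta$ and $Q(h)\le-\delta$ for all $Q\in\mathcal S_2$. Let $k=\lfloor n/2\rfloor$ and
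$$D_n=\Big\{\sum_{j\le k}h(X_{2j-1},X_{2j})>0\Big\}.$$
By Hoeffding's inequality, $D_n$ has probability at most $e^{-k\delta^2/2}$ under each product of elements of $K$, and hence throughout $\mathcal S_n$. It has probability at least $1-e^{-k\delta^2/2}$ under $P^{\times k}$, with one further factor from $K$ when $n$ is odd. This last measure belongs to $\mathcal E_n$. Take $c=\delta^2/6$. ∎

## 4. Epistemic independence and copulas

Let $K$ and $L$ now be the credal sets of p-boxes $(\underline F,\overline F)$ and $(\underline G,\overline G)$. We write $B_y$ for the indicator of $(-\infty,y]$ on $\mathcal Y$. As in [11, Remark 2], a non-empty set of copulas $\mathcal C$ generates the joint model
$$\mathcal G(\mathcal C)=\overline{\operatorname{conv}}\,\{C(F,G):C\in\mathcal C,\ F\in K,\ G\in L\},$$
where measures are identified with their distribution functions. The product copula generates $\mathcal S$. We ask when some $\mathcal C$, which may depend on the marginals, generates $\mathcal E$.

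Call a copula $C$ *compatible* when $C(F,G)\in\mathcal E$ for all $F\in K$ and $G\in L$. Let
$$\mathcal C^*=\{C:\ C(u,v)=uv\text{ whenever }u\text{ is a mark of }K\text{ or }v\text{ is a mark of }L\}.$$
The pointwise bounds of $\mathcal C^*$ form an imprecise copula [11, Proposition 2(d)], and $\mathcal C^*$ is precisely the set of copulas between them.

**Lemma 4.** *(a) Every copula in $\mathcal C^*$ is compatible.*

*(b) Let $C$ be compatible, let $P=C(F,G)$ with $F\in K$ and $G\in L$, and let $m,n$ be marks of $K,L$. Then, with $u=F(x)$ and $v=G(y)$,*
$$P\big((A_x-m)(B_y-n)\big)=C(u,v)-C(m,v)-C(u,n)+C(m,n).\tag{8}$$

*(c) Every such $P$ belongs to $\mathcal Z$.*

*Proof.* (a) Let $(U,V)$ have distribution function $C$, and put $X=F^{-1}(U)$, $Y=G^{-1}(V)$. The event $\{X\le x\}$ lies between $\{U\le\underline F(x)\}$ and $\{U\le\overline F(x)\}$, both of which are independent of $V$. Hence the joint law $P$ of $(X,Y)$ satisfies $P[g]\in K^+$ for $g\geq0$. The other condition is symmetric.

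(b) Apply (2) to $C(\underline F,G')$ and $C(\overline F,G')$, with the corresponding bound gambles. This gives $C(m,G'(y))=mG'(y)$ for every $G'\in L$. In particular, $C(m,v)=mv$ and $C(m,n)=mn$. By symmetry $C(u,n)=un$. Expanding the left-hand side of (8) gives the result.

(c) Let $g$ be non-negative or a bound gamble. Then $P[g]$ is a non-negative measure, because $P\in\mathcal E$. It is also non-negative on the bound gambles of $K$. For $g\geq0$ this follows from $P\in\mathcal E$, and for a bound gamble it follows from (8) and the rectangle inequality for $C$. Thus $P[g]\in K^+$.

Consequently, for every acceptable $f$, the measure $P[f]$ is non-negative on all these $g$. This means that $P[f]\in L^+$. ∎

So the rectangle inequality turns epistemic independence into Kuznetsov independence. For tiled p-boxes there is a converse.

**Proposition 5.** *If both p-boxes are tiled, every $P\in\mathcal Z$ has the form $C(F,G)$ with $C\in\mathcal C^*$, $F\in K$ and $G\in L$.*

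*Proof.* Let $F,G$ be the marginals of $P$. If $u$ is a mark of $K$, let $\varphi_u$ be the constant gamble $u$. If $u$ is a value of $F$ but not a mark, let $\varphi_u=A_x$ for some $x$ with $F(x)=u$. In both cases $P(\varphi_u)=u$.

For $u<u'$, the gamble $\varphi_{u'}-\varphi_u$ is acceptable. Indeed, if both or neither of $u,u'$ are marks, it is non-negative. If $u$ is a mark and $\varphi_{u'}=A_x$, then $u<F(x)\le\overline F(x)$, so $u\le\underline F(x)$ because the p-box is tiled. The remaining case is symmetric.

Define $\psi_v$ on $\mathcal Y$ in the same way, and put $C(u,v)=P(\varphi_u\psi_v)$. This function is 2-increasing because $P\in\mathcal Z$. It equals $uv$ when either argument is a mark, and $0,1$ are marks, so it is a subcopula. Extend it to a copula by continuity and bilinear interpolation [13, Lemma 2.3.5]. The extension still equals $uv$ along each line through a mark, so it belongs to $\mathcal C^*$.

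It remains to recover $P$. If $F(x)$ is a mark, it equals $\underline F(x)$ or $\overline F(x)$. Hence, whether or not $F(x)$ is a mark, $\varphi_{F(x)}-A_x$ is up to sign an acceptable gamble with zero expectation. The same holds for $\psi_{G(y)}-B_y$. By (2), $C(F(x),G(y))=P(A_xB_y)$. ∎

The next result shows that, without tiling, even mixtures and limits do not suffice.

**Proposition 6.** *Let the first p-box be non-tiled, and the second tiled but not elementary. If all copulas in $\mathcal C$ are compatible, then $\mathcal G(\mathcal C)\ne\mathcal Z$.*

*Proof.* Passing from $X$ to $-X$ replaces each copula by $v-C(1-u,v)$ and does not affect the statement. We may therefore assume that $K$ has the quadrangle (7), and we keep its notation.

Apply the construction (6) to $L$. It gives $w_1,\dots,w_4\in L$ with $w_1+w_3=w_2+w_4$, and positive multiples $g_1,\dots,g_4$ of bound gambles with $g_1+g_3=g_2+g_4=1$. The expectation of $g_i$ is $0$ under $w_i$ and $w_{i+1}$, and $1$ under the other two measures. The measure $\omega\in\mathcal Z^+$ of (4) therefore satisfies
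$$\omega[g_{i-1}]=v_i,\qquad i=1,\dots,4.$$

Suppose that $\mathcal G(\mathcal C)=\mathcal Z$. The set of all copulas is compact under uniform convergence, and $(C,F,G)\mapsto C(F,G)$ is weakly continuous. Since $\mathcal E$ is closed, the measures $C(F,G)$ with $C$ compatible, $F\in K$ and $G\in L$ form a compact set. Hence $\omega=\int P\,d\lambda(P)$ for a finite measure $\lambda$ on that set.

For each $P=C(F,G)$ in the set, put $\mu_i=P[g_{i-1}]$. By Lemma 4(c), $\mu_i\in K^+$. Moreover,
$$\mu_1+\mu_3=\mu_2+\mu_4,\qquad \int\mu_i\,d\lambda=v_i.$$
An acceptable gamble with zero integral under $v_i$ thus has zero integral under $\mu_i$, for almost every $P$. Apply this to $A_{x'}-a'$ for $i=1$, to $f_1$ and $f_2$ for $i=2$, and to $f_3$ for $i=3,4$. With $h=A_{x'}-b=f_1-f_2$, we obtain almost surely
$$\mu_1(h)=-\eta\,\mu_1(1),\qquad \mu_2(h)=0,\qquad \mu_3(h)=\eta'\mu_3(1),\qquad \mu_4(h)=\eta'\mu_4(1).\tag{9}$$

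On the other hand, $b$ is a mark. By (8), the four numbers $\mu_i(h)=P(hg_{i-1})$ are all non-negative if $F(x')\ge b$, and all non-positive if $F(x')\le b$.

Suppose that (9) holds and $\mu_1\ne0$. Then $\mu_1(h)<0$, so all four numbers are non-positive, and (9) forces $\mu_3=\mu_4=0$. It follows that $\mu_1=\mu_2$, which contradicts $\mu_2(h)=0$. Hence $\mu_1=0$ almost surely. This gives $v_1=0$, contrary to (7). ∎

We can now summarise the results of this section.

**Theorem 5 (Sklar's theorem for epistemic independence).** *For two p-boxes with right-continuous bounds, the following statements are equivalent:*

*(a) some set of copulas generates their independent natural extension;*

*(b) $\mathcal C^*$ generates it;*

*(c) one of the p-boxes is a histogram and, in addition, either one of them is elementary or both are tiled.*

*Proof.* By Lemma 4(a), $\mathcal S\subseteq\mathcal G(\mathcal C^*)\subseteq\mathcal E$. Assume (c). If one p-box is elementary, then $\mathcal E=\mathcal S$ by Theorem 3(c). If both are tiled, then $\mathcal E=\mathcal Z\subseteq\mathcal G(\mathcal C^*)$ by Propositions 1, 2 and 5. In either case (b) holds, and (b) trivially implies (a).

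Assume that $\mathcal G(\mathcal C)=\mathcal E$. All copulas in $\mathcal C$ are then compatible, so $\mathcal E=\mathcal Z$ by Lemma 4(c). By Propositions 1 and 2, one p-box, say the second, is a histogram. By Proposition 6, either it is elementary or the first p-box is tiled. This gives (c). ∎

**Corollary 3.** *Suppose that neither p-box is precise and that each has at least one continuous bound. Then $\mathcal S\subsetneq\mathcal Z\subsetneq\mathcal E$. Moreover, $\mathcal S$ is the only subset of $\mathcal E$ generated by a set of copulas.*

*Proof.* Every number in $[0,1]$ is a mark, so neither p-box is tiled. Propositions 1–4 give the strict inclusions. Taking $m=F(x)$ and $n=0$ in (8) shows that every compatible copula produces only product measures. ∎

For grouped data the situation is the opposite. Copulas do generate the independent natural extension, and it can be very far from the strong product.

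**Example 2.** Let $q$ be prime and $\mathcal X=\mathcal Y=\{0,\dots,q^2-1\}$. Write $X=qI+R$ and $Y=qJ+T$, with $0\le R,T<q$. Suppose we know only that $I$ and $J$ are uniform. Both marginals are histograms whose bounds differ by at most $1/q$. By Theorem 5, $\mathcal E$ is generated by the copulas that equal $uv$ on the lines $u=i/q$ and $v=j/q$.

Consider the event $D=\{R+T\equiv IJ \pmod q\}$, the winning condition of a game studied in [4, 5]. Under the uniform law on $D$, the variable $I$ is uniform given $Y$, and $J$ is uniform given $X$. This law belongs to $\mathcal E$, so $D$ has upper probability $1$ under epistemic independence.

An extreme point of $\mathcal S$ makes $I,J$ independent, with $R=R(I)$ and $T=T(J)$. Let $d_j$ be the number of $i$ with $R(i)+T(j)\equiv ij$, and put $N=\sum_jd_j$. Two different values of $i$ share at most one such $j$. Hence
$$N^2/q\le\sum_jd_j^2\le q(q-1)+N\le2q^2.$$
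Under strong independence, the upper probability of $D$ is therefore at most $\sqrt{2/q}$. Yet the two models induce the same bivariate p-box [11, Proposition 6]. ♦

## 5. Conclusions and open problems

Epistemic and strong independence can differ for two separate reasons. If neither marginal is flat, the independent natural extension is less precise than the Kuznetsov product. If neither is a simplex, then, under (A), the Kuznetsov product is less precise than the strong product. When both obstructions are absent, the product copula determines the joint model. For p-boxes, no choice of copulas overcomes the first obstruction, and the second can be overcome exactly when both p-boxes are tiled.

Three problems remain. First, condition (A) is used only to show that one marginal must be a simplex. It could be dropped if Theorem 2 extended to all compact convex sets, a question going back to [12] that we have not settled. Second, on infinite spaces we have treated countably additive models only, and the finitely additive products of [8, 10] need a separate analysis. Third, it would be of interest to extend Theorem 5 to more than two p-boxes.

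## References

[1] E. M. Alfsen. *Compact Convex Sets and Boundary Integrals*. Springer, 1971.

[2] G. Aubrun, L. Lami, C. Palazuelos. Universal entangleability of non-classical theories. arXiv:1910.04745, 2019.

[3] G. Aubrun, L. Lami, C. Palazuelos, M. Plávala. Entangleability of cones. *Geom. Funct. Anal.* 31:181–205, 2021.

[4] M. Bavarian, P. W. Shor. Information causality, Szemerédi–Trotter and algebraic variants of CHSH. In *Proceedings of ITCS*, 2015.

[5] H. Buhrman, S. Massar. Causality and Tsirelson's bounds. *Phys. Rev. A* 72:052103, 2005.

[6] I. Couso, S. Moral, P. Walley. A survey of concepts of independence for imprecise probabilities. *Risk, Decision and Policy* 5:165–181, 2000.

[7] F. G. Cozman, C. P. de Campos. Kuznetsov independence for interval-valued expectations and sets of probability distributions: properties and algorithms. *Int. J. Approx. Reason.* 55:666–682, 2014.

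[8] J. De Bock. Independent natural extension for infinite spaces. arXiv:1805.01139, 2018.

[9] G. de Cooman, E. Miranda, M. Zaffalon. Independent natural extension. *Artificial Intelligence* 175:1911–1950, 2011.

[10] E. Miranda, M. Zaffalon. Independent products in infinite spaces. *J. Math. Anal. Appl.* 425:460–488, 2015.

[11] I. Montes, E. Miranda, R. Pelessoni, P. Vicig. Sklar's theorem in an imprecise setting. *Fuzzy Sets and Systems* 278:48–66, 2015.

[12] I. Namioka, R. R. Phelps. Tensor products of compact convex sets. *Pacific J. Math.* 31:469–480, 1969.

[13] R. B. Nelsen. *An Introduction to Copulas*, second edition. Springer, 2006.

[14] M. Omladič, N. Stopar. Final solution to the problem of relating a true copula to an imprecise copula. *Fuzzy Sets and Systems* 393:96–112, 2020.

[15] M. Omladič, N. Stopar. A full scale Sklar's theorem in the imprecise setting. *Fuzzy Sets and Systems* 393:113–125, 2020.

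[16] S. Popescu, D. Rohrlich. Quantum nonlocality as an axiom. *Found. Phys.* 24:379–385, 1994.

[17] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.
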